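# The Cost of Deterministic Wasserstein Tests of Invariance: Hiding Subtle Asymmetries

Claude

*Autonomous unpublished manuscript*

A distribution can be tested for invariance by comparing it with a few of its transformed copies. Soleymani, Tahmasebi, Jegelka, and Jaillet showed that random transformations recover the worst-case asymmetry within a constant factor for every shift-invariant metric, and they gave deterministic tests for kernel distances. We show that for the $p$-Wasserstein distance, $1<p<\infty$, these comparisons cannot be derandomized cheaply. For every finite group $G\subseteq O(d)$ with $d\ge3$, a deterministic test based on $m$ comparisons loses a factor $\Omega((\log|G|/\log m)^{1/p})$, even if the comparisons are exact and adaptive. For $(\log_2|G|)^2\le m\le|G|$, this order is attained uniformly in the dimension when $p\le2$, and in each fixed dimension for all $p$. For infinite compact groups whose orbits have codimension at least three, we prove matching bounds for nonadaptive tests at resolution $\epsilon$, with $1/\epsilon$ in place of $|G|$. The sharp upper bounds for $p>2$ rest on a new Poincaré inequality for Wasserstein space. It also shows that the exponent $1/p$ in the snowflake universality theorem of Andoni, Naor, and Neiman is optimal for $p>2$.

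## 1. Introduction

Before a symmetry is built into a model, one would like to know how badly the data can violate it. Given a compact group $G$, a distribution $\mu$, and a probability metric $D$, Soleymani et al. [1] measure the violation by $\sup_{g\in G}D(\mu,g\mu)$. The group is usually too large to search, and they offer two ways around this. The first draws group elements at random. It loses only a constant factor, and it works for every shift-invariant metric, including Wasserstein distances. The second, developed for the Maximum Mean Discrepancy (MMD), is deterministic. It checks a fixed generating set $S$, or a finite covering of one, and its guarantee degrades with the word-length diameter $\ell(S)$.

For the MMD this degradation is avoidable, since a well-chosen set of $O(\log|G|)$ elements loses only a constant factor (Section 9). One might therefore hope to derandomize the general recipe of [1] in the same way. In this paper, we study how far this is possible for the Euclidean Wasserstein distance $W_p$. We grant the test exact distances, so that sampling error plays no role.

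**Input:** a group $G\subseteq O(d)$, a factor $\Lambda\ge1$, a tolerance $a>0$, and the values $W_p(\mu,g\mu)$ at $m$ elements $g\in G$ chosen by the test, which we call *probes*.

**Output:** either $\mathrm H_0$ or $\mathrm H_1$, where
$$
\mathrm H_0:\ \sup_{g\in G}W_p(\mu,g\mu)\le a,\qquad\qquad \mathrm H_1:\ \sup_{g\in G}W_p(\mu,g\mu)>\Lambda a .
$$

A constant number of random probes solves this problem for $\Lambda=2$ with any fixed confidence. Deterministic tests behave very differently.

**Theorem 1** (Informal version of Theorems 4 and 5). *Let $1<p<\infty$, let $G\subseteq O(d)$ be finite with $d\ge3$, and let $m\ge\max\{2,(\log_2|G|)^2\}$. The best factor achievable with $m$ deterministic probes is*
$$
\Lambda\asymp\Big(1+\frac{\log|G|}{\log m}\Big)^{1/p}.
$$
*The constants depend only on $p$, except that the upper constant also depends on $d$ when $p>2$.*

For example, a constant factor in $W_2$ requires $2^{\Omega(d)}$ probes for sign-flips and $2^{\Omega(d\log d)}$ probes for permutations. For the MMD, $O(d)$ and $O(1)$ probes suffice, respectively.

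Two structural results lie behind the theorem. The first says that every strictly subadditive length function on $G$ equals $g\mapsto W_p(\mu,g\mu)^p$ for some $\mu$. This lets us hide an asymmetry from any prescribed probes. The second says that, in fixed dimension, no measure hides its asymmetry from well-chosen probes much better than that. For $p>2$, the standard random-walk argument gives only the exponent $1/2$. We reach $1/p$ through a multiscale description of optimal transport by flows.

The paper is organized as follows. After related work and background, we state the two structural results. We then apply them to finite and to infinite groups, with examples for each, and compare the outcome with kernel tests. The proofs are in the appendices.

## 2. Related Work

**Invariance testing.** Chiu and Bloem-Reddy [2] compare a distribution with its orbit average, and Fraiman et al. [3] test invariance through one-dimensional projections. We follow the worst-case formulation of [1]. In Hilbert space, small sets of transformations are governed by spectral gaps. These are available for all finite groups [4], for symmetric groups with boundedly many generators [5], for $SO(3)$ [6], and uniformly for $SU(d)$ [7]. Tahmasebi et al. [8] study the related question of replacing a group average by an average over few elements. Our lower bounds hold however large the spectral gap of the probes is.

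**Geometry of Wasserstein space.** The closest earlier work is that of Andoni, Naor, and Neiman [9]. For every finite metric space $(V,\rho)$ and $p>1$, they embed the snowflake $(V,\rho^{1/p})$ into the $p$-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to one. Our lower bounds use their idea of finely subdivided wires with gaps. We make the construction exact and arrange that all the measures are translates of a single one.

They also prove that the exponent $1/p$ is optimal for $p\le2$. For $p>2$, the Markov type estimates of Zolotov [10] exclude exponents above $1/2$. To our knowledge, the exponents in $(1/p,1/2]$ were undecided, and Corollary 4.1 excludes them.

**Techniques.** Our dimension-free upper bounds use the known Markov type inequality [10, 11]. Proposition 1 adapts the quotient constructions of Khot and Naor [12]. The proof of Theorem 3 draws on dyadic transport estimates [13], on Calderón–Zygmund decompositions for non-doubling measures [14], and on Peyre's comparison of $W_2$ with a negative Sobolev norm [15], of which Lemma 5 is a version with jumps. For infinite groups, we use a separation of scales as in [16] and a discretization of Roe's warped metric [17].

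## 3. Background

Throughout, $G$ is a nontrivial compact subgroup of $O(d)$ with its Haar probability measure, and all probability measures on $\mathbb R^d$ have bounded support. For $1\le p<\infty$, $W_p(\mu,\nu)^p$ is the minimum of $\mathbb E|X-Y|^p$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Write
$$
\Delta_\mu(g):=W_p(\mu,g\mu),\qquad \Delta_\mu(S):=\sup_{g\in S}\Delta_\mu(g).
$$
Since $G$ acts by isometries, $\Delta_\mu$ is symmetric and subadditive. Averaging $\Delta_\mu(g)\le\Delta_\mu(h)+\Delta_\mu(h^{-1}g)$ over $h$ gives
$$
\Delta_\mu(G)\le2\,\mathbb E_h\,\Delta_\mu(h),\tag{1}
$$
which is [1, Theorem 3] with 2 in place of 4. The same inequality shows that a random $h$ satisfies $\Delta_\mu(h)\ge\Delta_\mu(G)/2$ with probability at least $1/2$.

**Definition 1** (Loss). The loss $\Lambda_p(S)$ of a set $S\subseteq G$ is the least $\Lambda\in[1,\infty]$ such that $\Delta_\mu(G)\le\Lambda\,\Delta_\mu(S)$ for all $\mu$. We set $\Lambda_p(G,m):=\inf_{|S|\le m}\Lambda_p(S)$.

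Rejecting when $\Delta_\mu(S)>a$ solves the testing problem with factor $\Lambda_p(S)$. Let $|g|_S\in\{0,1,\dots,\infty\}$ be the word length with respect to $S\cup S^{-1}$, and let $\ell(S):=\sup_g|g|_S$. Subadditivity gives $\Lambda_p(S)\le\ell(S)$, which is the estimate used in [1]. We abbreviate
$$
\tau(N,m):=1+\frac{\log N}{\log m},\qquad \theta:=\max\Big\{\frac1p,\frac12\Big\}.
$$

## 4. Main Results

Our first result shows that, after taking $p$-th powers, essentially any pattern of asymmetry occurs.

**Theorem 2** (Exact realization). *Let $1<p<\infty$, and let $G\subseteq O(d)$ be finite with $d\ge3$. Suppose that $\rho:G\to[0,\infty)$ satisfies $\rho(e)=0$ and, for all $g,h\ne e$,*
$$
\rho(g)=\rho(g^{-1})>0,\qquad \rho(gh)<\rho(g)+\rho(h).
$$
*Then there is a finitely supported probability measure $\mu$ on $\mathbb R^d$ with $W_p(\mu,g\mu)^p=\rho(g)$ for all $g\in G$.*

The proof is in Appendix A.1. The second result goes in the opposite direction and involves no group. Let $A$ be the transition matrix of a reversible Markov chain on a finite set $V$, with positive stationary distribution $\pi$. Let $\Pi$ denote expectation under $\pi$. The *energy* of a family $(\mu_u)_{u\in V}$ of probability measures is
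$$
\mathcal E:=\sum_{u,v}\pi_uA(u,v)\,W_p(\mu_u,\mu_v)^p.
$$

**Theorem 3** (Poincaré inequality in fixed dimension). *Let $1<p<\infty$, and suppose that $\|A-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\lambda$ with $0<\lambda\le1/2$. Put $N:=1/\min_u\pi_u$. For all probability measures $(\mu_u)_{u\in V}$ on $\mathbb R^d$, with mixture $\nu:=\sum_u\pi_u\mu_u$,*
$$
\sum_u\pi_u\,W_p(\mu_u,\nu)^p\le C_{p,d}\Big(1+\frac{\log N}{\log(1/\lambda)}\Big)\,\mathcal E .
$$

The proof is in Appendix A.2. The factor in parentheses bounds the mixing time of the chain, up to a constant. Following a particle for that many steps would give this factor to the power $p/2$ when $p>2$. The theorem gives the first power, and this determines the optimal snowflake exponent.

**Corollary 4.1.** *Fix $1<p<\infty$, $d\ge3$, and $1/p<\alpha\le1$. For arbitrarily large $n$, there is an $n$-point metric space $(V,\rho)$ such that the least bi-Lipschitz distortion of $(V,\rho^\alpha)$ in the $p$-Wasserstein space over $\mathbb R^d$ is of order $(\log n)^{\alpha-1/p}$.*

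The proof is in Appendix A.3.

## 5. Deterministic Wasserstein Tests: Finite Groups

Applying Theorem 2 to word length shows that a dependence on $\ell(S)$ is unavoidable.

**Theorem 4** (Lower bound). *Let $1<p<\infty$, and let $G\subseteq O(d)$ be finite with $d\ge3$. Every $S\subseteq G$ satisfies*
$$
\Lambda_p(S)\ge\ell(S)^{1/p}.
$$
*Moreover, suppose that $\Lambda<\min_{|S|\le m}\ell(S)^{1/p}$. Then no deterministic algorithm that accesses $\mu$ only through $m$ exact, adaptively chosen probes distinguishes $\mathrm H_0$ from $\mathrm H_1$. For $m\ge2$, this minimum is at least $(\tau(|G|,m)/4)^{1/p}$.*

The proof is in Appendix B.1. Since $(2m+1)^{\ell(S)}\ge|G|$ when $|S|\le m$, a factor $\Lambda$ requires at least $(|G|^{1/\Lambda^p}-1)/2$ probes. The next theorem gives upper bounds with a fixed set of probes.

**Theorem 5** (Upper bounds). *Let $G\subseteq O(d)$ have finite order $N$, and let $m\ge\max\{2,(\log_2N)^2\}$. Then*
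$$
\Lambda_p(G,m)\le C_p\,\tau(N,m)^{\theta}\quad(1\le p<\infty),\qquad
\Lambda_p(G,m)\le C_{p,d}\,\tau(N,m)^{1/p}\quad(1<p<\infty).
$$

The proof is in Appendix B.2. When the dimension is at least twice the number of probes, a second construction is available. It also covers $p=1$.

**Proposition 1.** *Let $1\le p<\infty$, and let $G\subseteq O(d)$ be finite and abelian. Every $S\subseteq G$ with $2|S|\le d$ satisfies $\Lambda_p(S)\ge\ell(S)^{1/2}$.*

The proof is in Appendix B.3.

## 6. Examples and Applications to Finite Groups

We now go through the three families of finite groups treated in [1]. Here $d\ge3$, and implied constants depend only on $p$.

### 6.1. Permutation Invariance Testing

Let $P_d$ be the group of coordinate permutations. For $1<p\le2$ and $m\ge(\log_2d!)^2$, Theorems 4 and 5 give
$$
\Lambda_p(P_d,m)\asymp\Big(1+\frac{d\log d}{\log m}\Big)^{1/p}.
$$
Thus any polynomial number of probes loses a factor $\Omega(\sqrt d)$ in $W_2$, with a constant depending on the degree of the polynomial. A set of $d^3$ probes attains this order.

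### 6.2. Sign-Flips Invariance Testing

For the group $F_d$ of diagonal sign matrices and $1<p\le2$, word length determines the loss of *every* set of probes.

**Proposition 2.** *For $1<p<\infty$ and every $S\subseteq F_d$,*
$$
\ell(S)^{1/p}\le\Lambda_p(S)\le C_p\,\ell(S)^{\theta}.
$$
*For $1<p\le2$ and $d\le m\le2^d$, we have $\Lambda_p(F_d,m)\asymp\big(d/\log(2m/d)\big)^{1/p}$, and an explicit set attains this order.*

**Remark 6.1.** The hard distributions need not be exponentially complicated. Let $1<p<\infty$, $3\le k\le d$, and $|S|\le m$. There is an empirical measure $\mu$ on at most $2^{C_pk}$ points of the unit ball such that
$$
\Delta_\mu(F_d)\ge2^{-C_pk},\qquad \Delta_\mu(F_d)^p\ge\frac{k}{2\log_2(m+1)}\,\Delta_\mu(S)^p.
$$
Hence a fixed set with constant loss on all $n$-point empirical measures must have size $\min\{n,2^d\}^{\Omega(1)}$.

Both statements are proved in Appendix B.4.

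### 6.3. Testing Invariances to Cyclic Groups

For cyclic groups, the exponent depends on the action. Let $G=\mathbb Z/N\mathbb Z$ with $N\ge3$, let $m\ge(\log_2N)^2$, and let $1<p<\infty$. Then
$$
\Lambda_p(G,m)\asymp
\begin{cases}
\tau(N,m)^{1/p}&\text{for rotations of }\mathbb R^3\text{ about an axis},\\[2pt]
\tau(N,m)^{\max\{1/p,\,1/2\}}&\text{for circular shifts of }\mathbb R^N.
\end{cases}
$$
The first line follows from Theorems 4 and 5. The second also uses Proposition 1 when $m\le N/2$; for larger $m$, we have $\tau(N,m)\le3$. In particular, for $p>2$ the constants $C_{p,d}$ in Theorems 3 and 5 must depend on $d$.

For circular shifts and $p=1$, the loss lies between constant multiples of $\tau(N,m)^{1/2}$ and $\tau(N,m)$. So a fixed set with constant loss in $W_1$ needs $N^{\Omega(1)}$ shifts.

## 7. Deterministic Wasserstein Tests: Infinite Groups

For infinite groups, the deterministic test of [1] uses a covering whose size grows with the resolution $\epsilon$. Accordingly, we consider measures on the unit ball with $\Delta_\mu(G)\ge\epsilon$. Let $\Lambda_p(G,m;\epsilon)$ be the loss of Definition 1 restricted to these measures.

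**Theorem 6.** *Let $1<p<\infty$, and let $G\subseteq O(d)$ be an infinite compact group all of whose orbits have codimension at least three. There are $c,C,\epsilon_0>0$, depending on $p$ and on $G\subseteq O(d)$, such that for $0<\epsilon<\epsilon_0$,*
$$
c\,\tau(1/\epsilon,m)^{1/p}\le\Lambda_p(G,m;\epsilon)\le C\,\tau(1/\epsilon,m)^{1/p}.
$$
*The lower bound holds for all $m\ge2$, and the upper bound for $m\ge\log^2(1/\epsilon)$.*

The proof is in Appendix C. For these actions, every finite set has infinite loss, and constant loss at resolution $\epsilon$ requires $\epsilon^{-\Omega(1)}$ fixed probes.

## 8. Examples and Applications to Infinite Groups

Let $SO(n)$, $n\ge2$, act on point clouds $(x_1,\dots,x_k)\in(\mathbb R^n)^k$ by rotating all points together. For $k\ge2$, the invariants $|x_1|^2$, $|x_2|^2$, and $\langle x_1,x_2\rangle$ have independent gradients on a dense open set. The orbits therefore have codimension at least three, and Theorem 6 applies.

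In particular, take any finite list of rotations of $\mathbb R^3$. There is a distribution of *pairs of points* whose worst-case asymmetry in $W_2$ exceeds its asymmetry under every listed rotation by an arbitrarily large factor. The action of $SO(n)$ on a single vector has orbits of codimension one and is not covered.

## 9. MMD vs. Wasserstein: A Discussion and Comparison

We recall the standard reason why kernel tests are easy to derandomize. For a bounded, continuous, shift-invariant kernel, $G$ acts isometrically on the reproducing kernel Hilbert space. Let $v$ be the mean embedding of $\mu$ minus its group average. If averaging over $S\cup S^{-1}$ has norm at most $\lambda$ in every nontrivial irreducible representation, then
$$
\max_{s\in S}\|sv-v\|\ge(1-\lambda)\|v\|\ge\frac{1-\lambda}{2}\sup_{g\in G}\|gv-v\|.
$$
Together with [4–6] and our lower bounds, this gives the following numbers of fixed probes for a sufficiently large constant loss.

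| Action | MMD (sufficient) | $W_p$, $1<p<\infty$ (necessary) |
|---|---|---|
| Permutations of $\mathbb R^d$ | $O(1)$ | $2^{\Omega(d\log d)}$ |
| Sign-flips of $\mathbb R^d$ | $O(d)$ | $2^{\Omega(d)}$ |
| Circular shifts of $\mathbb R^d$ | $O(\log d)$ | $d^{\Omega(1)}$, also for $p=1$ |
| $SO(3)$ on pairs of points, resolution $\epsilon$ | $3$ | $\epsilon^{-\Omega(1)}$ |

In every row, a constant number of random probes suffices for either metric.

## 10. Conclusion

For $W_p$ with $1<p<\infty$ and finite groups in dimension at least three, the randomness in the general recipe of [1] is essential: a deterministic choice of probes needs a power of the group order to keep a constant factor. Our lower bounds concern tests that see the distribution through the distances $W_p(\mu,g\mu)$. They do not restrict algorithms that use the sample in other ways.

Some cases are not settled here. We have no lower bound in the plane, and for $p=1$ we have only Proposition 1. For sign-flips and permutations with $p>2$ and growing dimension, our bounds place the exponent between $1/p$ and $1/2$.

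## A. Proofs of Main Results

Points of an empirical measure are counted with multiplicity. By Birkhoff's theorem, two empirical measures on the same number of points have an optimal coupling that is a matching.

### A.1. Proof of Theorem 2

The first lemma is an exact and quantitative form of the construction in [9].

**Lemma 1.** *Let $1<p<\infty$ and $0<\kappa\le1$. Let $\rho$ be a metric on $\{1,\dots,n\}$, $n\ge2$, with all nonzero distances in $[\kappa,1]$, such that*
$$
\rho(u,w)\le\rho(u,v)+\rho(v,w)-\kappa\qquad\text{for distinct }u,v,w.
$$
*There are empirical measures $\nu_1,\dots,\nu_n$, each on $M\le(2n/\kappa)^{C_p}$ points of the unit ball of $\mathbb R^3$, and a number $\beta\ge(2n/\kappa)^{-C_p}$, such that $W_p(\nu_u,\nu_v)^p=\beta\rho(u,v)$ for all $u,v$.*

*Proof.* Let $t=(t_{uv})$ be indexed by unordered pairs and range over the box
$$
\rho(u,v)-\kappa/2\le t_{uv}\le\rho(u,v).
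$$
Every such $t$ satisfies the triangle inequality. Put $w_{uv}:=t_{uv}^{1/p}\le1$.

We build a wire $B_u\subseteq\mathbb R^3$ for each $u$. It contains the row $[1,n]\times\{u\}\times\{0\}$, the column $\{u\}\times[1,n]\times\{1\}$, and the post $\{(u,u)\}\times[0,1]$ that joins them. For each $u<v$, delete the central open interval of length $w_{uv}$ from the post $\{(v,u)\}\times[0,1]$. Add its lower piece to $B_u$ and its upper piece to $B_v$.

Distinct rows and columns are at distance at least 1 from one another, and so are distinct posts. A full post is at distance at least 1 from each row or column that it does not meet. Hence
$$
\operatorname{dist}(B_u,B_v)=w_{uv}.\tag{2}
$$

Cut the rows and columns into unit segments. Together with the posts and their pieces, this gives at most $3n^2$ segments, each of length at most 1. Let $J$ be the least positive integer with $3nJ^{1-p}\le\kappa/2$. Place $J+1$ equally spaced points on each segment, including its endpoints. Call the resulting multiset $P$, and let $x_u\in P$ be a copy of $(u,u,0)$. Define
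$$
F_{uv}(t):=\min\Big\{\sum_i|y_{i+1}-y_i|^p:\ y_0=x_u,\ y_k=x_v,\ y_0,\dots,y_k\in P\Big\}.
$$
It suffices to consider simple chains, so $F$ is continuous in $t$.

By (2) and the triangle inequality for $t$, we have $F_{uv}(t)\ge t_{uv}$. For $u<v$, one chain follows row $u$, the cut post at $(v,u)$, column $v$, and the post at $(v,v)$. It crosses one gap and at most $3n$ segments, each at cost at most $J^{1-p}$. Thus
$$
0\le F_{uv}(t)-t_{uv}\le\kappa/2 .
$$
The map $t\mapsto\rho-(F(t)-t)$ therefore sends the box into itself. Brouwer's theorem gives a fixed point, at which $F(t)=\rho$.

For this $t$, let $\nu_u$ be the empirical measure of $P$ together with one extra copy of $x_u$, so that $M=|P|+1$. A matching from $\nu_u$ to $\nu_v$ defines a directed multigraph on $P$ in which out-degree minus in-degree is $\mathbf 1_{x_u}-\mathbf 1_{x_v}$. Such a graph contains a directed path from $x_u$ to $x_v$. Conversely, a simple chain gives a matching that moves one point along each of its steps and fixes the rest. Hence $W_p(\nu_u,\nu_v)^p=\rho(u,v)/M$. Dividing all coordinates by $2n$ proves the lemma with $\beta=(2n)^{-p}/M$. ∎

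The second lemma turns a family of measures indexed by $G$ into a single measure.

**Lemma 2.** *Let $1\le p<\infty$, and let $G\subseteq O(d)$ have finite order $N$. Let $(\nu_h)_{h\in G}$ be empirical measures, each on $M$ points of the unit ball. Choose $x_0$ with $|x_0|=1/2$ and $r:=\min_{h\ne e}|hx_0-x_0|>0$, and put $\zeta:=r/(5NM)$. There is an empirical measure $\mu$ on $NM$ points of the unit ball such that*
$$
W_p(\mu,g\mu)^p=\frac{\zeta^p}{N}\sum_{h\in G}W_p(\nu_h,\nu_{g^{-1}h})^p\qquad(g\in G).
$$

*Proof.* Such an $x_0$ exists because each $h\neq e$ fixes only a proper subspace. Let $\mu$ be the law of $h(x_0+\zeta Y)$, where $h$ is uniform and, given $h$, $Y\sim\nu_h$. Around $hx_0$, the measures $\mu$ and $g\mu$ carry copies of $\nu_h$ and $\nu_{g^{-1}h}$ under the same similarity.

A matching within these clusters costs at most $(2\zeta)^p$. A matching with a pair in different clusters costs at least $(r-2\zeta)^p/(NM)>(2\zeta)^p$. So an optimal matching works cluster by cluster. ∎

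To prove Theorem 2, consider the metric $(h,h')\mapsto\rho(hh'^{-1})$ on $G$. After rescaling, it satisfies the hypotheses of Lemma 1 for some $\kappa>0$. Apply Lemma 2 to the resulting measures, with $\mathbb R^3\subseteq\mathbb R^d$. Since $h(g^{-1}h)^{-1}=g$, the function $g\mapsto W_p(\mu,g\mu)^p$ is a positive multiple of $\rho$. A dilation of $\mu$ makes the multiple equal to one. ∎

### A.2. Proof of Theorem 3

We first move each $\mu_u$ to a measure dominated by a constant multiple of $\nu$. Transport between dominated measures can be encoded by flows on a single graph. On that graph, we solve a linear equation for a flow to $\nu$, and then convert the flow back into a coupling.

In this subsection, $C$ depends only on $p$ and $d$, and $|\cdot|$ is the maximum norm, which changes $W_p$ by a factor of at most $\sqrt d$. By approximation, we may assume that all measures are finitely supported. Set
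$$
q:=2p,\qquad T:=1+\frac{\log N}{\log(1/\lambda)}.
$$
We write $\mathbb E_u$ and $\mathbb E_{u\sim v}$ for averages with weights $\pi_u$ and $\pi_uA(u,v)$. Dyadic cubes are half-open. A dyadic cube $Q$ has side $r_Q\in2^{\mathbb Z}$, and $3Q:=\{x:\operatorname{dist}(x,Q)<r_Q\}$. A point lies in at most $3^d$ sets $3Q$ of a given size.

**Step 1: The Green operator.** Let $\mathcal G:=\sum_{t\ge0}(A^t-\Pi)$, so that $\mathcal G(I-A)=I-\Pi$. The operator $A^t-\Pi$ has norm at most $\lambda^t$ on $L^2(\pi)$. It has norm at most $\min\{2,\sqrt N\lambda^t\}$ on $L^\infty(\pi)$ and, by self-adjointness, on $L^1(\pi)$. By interpolation, its norm on $L^q(\pi)$ is at most $2\lambda^{2t/q}$. Summing over $t$,
$$
\|\mathcal G\|_{1\to1}\le CT,\qquad\|\mathcal G\|_{q\to q}\le C.\tag{3}
$$
Suppose that $f:V\to\mathbb R$ vanishes on a set of $\pi$-measure at least $1/2$. Then $|\Pi f|\le2\|f-\Pi f\|_q$. Since $f-\Pi f=\mathcal G(I-A)f$, (3) and Jensen's inequality give
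$$
\mathbb E_u|f(u)|^q\le C\,\mathbb E_{u\sim v}|f(u)-f(v)|^q.\tag{4}
$$

**Step 2: Reduction to dominated measures.** Define the excess of $\mu$ over $\nu$ by
$$
\operatorname{Ex}(\mu):=\sum_Qr_Q^p\,\big(\mu(Q)-2\nu(3Q)\big)_+,
$$
where the sum runs over all dyadic cubes.

**Lemma 3.** $\mathbb E_u\operatorname{Ex}(\mu_u)\le C\mathcal E$.

*Proof.* Let $\gamma_{uv}$ be an optimal coupling of $\mu_u$ and $\mu_v$. Fix a cube $Q$ of side $r$, and put $\varphi_Q(x):=(r-\operatorname{dist}(x,Q))_+$. Let
$$
f_u(t):=\inf\{z\ge0:\mu_u(\varphi_Q>z)\le t\},\qquad0<t<1,
$$
be the decreasing rearrangement of $\varphi_Q$ under $\mu_u$. The monotone coupling is optimal on the line, so
$$
\int_0^1|f_u(t)-f_v(t)|^q\,dt\le\int|\varphi_Q(x)-\varphi_Q(y)|^q\,d\gamma_{uv}(x,y).
$$

We have $f_u(t)=r$ when $t<\mu_u(Q)$, and $f_u(t)=0$ when $t\ge\mu_u(3Q)$. For $t>2\nu(3Q)$, Markov's inequality shows that $u\mapsto f_u(t)$ vanishes on a set of measure at least $1/2$. Applying (4) for these $t$ and integrating,
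$$
r^q\,\mathbb E_u\big(\mu_u(Q)-2\nu(3Q)\big)_+\le C\,\mathbb E_{u\sim v}\int|\varphi_Q(x)-\varphi_Q(y)|^q\,d\gamma_{uv}.
$$
Multiply by $r^{p-q}$ and sum over $Q$. The lemma follows because $q>p$ gives
$$
\sum_Qr_Q^{p-q}|\varphi_Q(x)-\varphi_Q(y)|^q\le2\cdot3^d\sum_{r\in2^{\mathbb Z}}r^{p-q}\min\{r,|x-y|\}^q\le C|x-y|^p.\qquad∎
$$

**Lemma 4.** *Let $K:=4\cdot3^{d+1}$. For every finitely supported probability measure $\mu$, there is a probability measure $\mu'\le K\nu$ with $W_p(\mu,\mu')^p\le C\operatorname{Ex}(\mu)$.*

*Proof.* Call $Q$ *heavy* if $\mu(Q)>4\nu(3Q)$. For $x\in\operatorname{supp}\mu$, let $R(x)$ be the largest side of a heavy cube containing $x$, or $0$ if there is none. It is finite, since all sufficiently large cubes containing $x$ have $\nu(3Q)=1$. A heavy cube satisfies $\mu(Q)\le2(\mu(Q)-2\nu(3Q))$, so
$$
\int R^p\,d\mu\le\sum_{Q\text{ heavy}}r_Q^p\,\mu(Q)\le2\operatorname{Ex}(\mu).
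$$

It suffices to transport $\mu$ into the capacity $K\nu$ while moving each $x$ by at most $8R(x)$. By the max-flow min-cut theorem, this is possible if every nonempty $E\subseteq\operatorname{supp}\mu$ satisfies
$$
\mu(E)\le K\,\nu\Big(\bigcup_{x\in E}\overline B(x,8R(x))\Big).\tag{5}
$$

Let $U$ be the union of the open balls $B(x,8R(x)+\eta)$, $x\in E$. Choose $\eta>0$ so small that $U$ has the same $\nu$-measure as the union in (5). Put $\delta(z):=\operatorname{dist}(z,U^c)$. For $x\in E$, let $Q_x\ni x$ be the dyadic cube whose side $r$ satisfies $\delta(x)/8<r\le\delta(x)/4$. Then $r>R(x)$, so $Q_x$ is not heavy.

If $z\in3Q_x$, then $|z-x|<2r\le\delta(x)/2$. Hence $z\in U$ and $\delta(z)/12<r<\delta(z)/2$. This leaves at most three values of $r$ for a given $z$, so $z$ lies in at most $3^{d+1}$ distinct sets $3Q_x$. Summing over the distinct cubes $Q_x$,
$$
\mu(E)\le\sum\mu(Q_x)\le4\sum\nu(3Q_x)\le K\nu(U),
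$$
which is (5). ∎

Apply Lemma 4 to each $\mu_u$, and put $\nu':=\mathbb E_u\mu'_u\le K\nu$. Lemma 3, the triangle inequality, and the joint convexity of $W_p^p$ give
$$
\mathbb E_uW_p(\mu_u,\mu'_u)^p+\mathbb E_{u\sim v}W_p(\mu'_u,\mu'_v)^p+W_p(\nu',\nu)^p\le C\mathcal E.\tag{6}
$$

**Step 3: From jumps to couplings.** Let $X:=\operatorname{supp}\nu$.

**Lemma 5.** *Let $\alpha$ be a probability measure on $X$. Let $\Gamma$ be a nonnegative measure on $X\times X$ whose first marginal minus its second marginal is $\alpha-\nu$. Put*
$$
I_\Gamma:=\sum_{x,y}|x-y|^p\,\Gamma(x,y),\qquad b(x):=\frac1{\nu(x)}\sum_y|x-y|\,\Gamma(x,y).
$$
*Then $W_p(\alpha,\nu)^p\le C\big(I_\Gamma+\|b\|_{L^p(\nu)}^p\big)$.*

*Proof.* Let $\alpha_t:=(1-t)\alpha+t\nu\ge t\nu$, and fix $0<t_0<1$. Run a Markov process $(X_t)_{t_0\le t\le1}$ that starts with law $\alpha_{t_0}$ and jumps from $x$ to $y$ at rate $\Gamma(x,y)/\alpha_t(x)$. The rates are bounded. The curve $\alpha_t$ solves the forward equation, so $X_t\sim\alpha_t$.

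Let $L_t$ be the total length of the jumps up to time $t$. The function $\psi(t):=\mathbb EL_t^p$ is finite and nondecreasing. Since $(L+z)^p-L^p\le C(L^{p-1}z+z^p)$ for $L,z\ge0$,
$$
\psi'(t)\le C\,\mathbb E\Big[L_t^{p-1}\,\frac{b(X_t)\nu(X_t)}{\alpha_t(X_t)}\Big]+CI_\Gamma
\le C\,\psi(1)^{1-1/p}\,t^{1/p-1}\,\|b\|_{L^p(\nu)}+CI_\Gamma.
$$
The last step uses Hölder's inequality and $\nu/\alpha_t\le1/t$. Integrating,
$$
\psi(1)\le C\psi(1)^{1-1/p}\|b\|_{L^p(\nu)}+CI_\Gamma .
$$
By Young's inequality, $W_p(\alpha_{t_0},\nu)^p\le\psi(1)\le C(I_\Gamma+\|b\|_{L^p(\nu)}^p)$. Let $t_0\to0$. ∎

**Step 4: A graph of cubes.** After a dilation and a translation, distinct points of $X$ are at distance at least 1, and $X\subseteq[0,2^J)^d$ for some $J$. Form a graph whose vertices are the dyadic subcubes of $[0,2^J)^d$ with side at least 1 and positive $\nu$-measure. Join each cube to its parent, and join distinct cubes of equal size whose closures meet. All degrees are at most $3^d+2^d$.

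Orient each edge $e$ arbitrarily, from $e^-$ to $e^+$. Let $r_e$ be the larger of the two sides, and let $c_e:=\min\{\nu(e^-),\nu(e^+)\}$. Write $\nu_Q:=\nu(\,\cdot\mid Q)$, which is a point mass when $r_Q=1$. For a real function $f$ on the edges, define
$$
\partial f:=\sum_ef(e)\,(\nu_{e^-}-\nu_{e^+}),\qquad
\Phi(f):=\sum_er_e^p\Big(|f(e)|+\frac{|f(e)|^q}{c_e^{\,q-1}}\Big).
$$

**Lemma 6.**

*(a) For probability measures $\alpha,\alpha'\le K\nu$, there is an $f$ such that $\partial f=\alpha-\alpha'$,*
$$
|f(e)|\le2Kc_e\ \text{ for all }e,\qquad\sum_er_e^p|f(e)|\le C\,W_p(\alpha,\alpha')^p.
$$

*(b) If $\alpha$ is a probability measure on $X$ and $\partial f=\alpha-\nu$, then $W_p(\alpha,\nu)^p\le C\,\Phi(f)$.*

*Proof.* (a) For distinct $x,y\in X$, let $r$ be the least power of two with $r\ge|x-y|$. The cubes of side $r$ containing $x$ and $y$ are equal or adjacent. Walk up from the unit cube of $x$ to side $r$, cross over if necessary, and walk down to the unit cube of $y$. The unit flow along this walk has boundary $\delta_x-\delta_y$, and the sum of $r_e^p$ along it is at most $C|x-y|^p$.

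Let $f$ be the average of these flows under an optimal coupling of $\alpha$ and $\alpha'$. The edge from $Q$ to its parent is used on the way up only if $x\in Q$, and on the way down only if $y\in Q$. An edge between equal-sized cubes is used only if each of the two cubes contains one of $x,y$. In either case, $|f(e)|\le\alpha(Q)+\alpha'(Q)\le2K\nu(Q)$ for an endpoint $Q$ of smallest $\nu$-measure.

(b) Reorient the edges so that $f\ge0$, and apply Lemma 5 to $\Gamma:=\sum_ef(e)\,\nu_{e^-}\otimes\nu_{e^+}$. The set $e^-\cup e^+$ has diameter at most $2r_e$. Hence $I_\Gamma\le2^p\Phi(f)$, and
$$
b(x)\le2\sum_{e:\,x\in e^-}r_ea_e,\qquad\text{where }a_e:=f(e)/\nu(e^-).
$$

Fix $x$, and define $B=B(x)\ge0$ by $B^p:=\sum_{e:\,x\in e^-}r_e^p(a_e+a_e^{2p})$. Every edge in this sum satisfies
$$
a_e\le\min\{(B/r_e)^p,\ (B/r_e)^{1/2}\}.
$$
At most $C$ of these edges have any given value of $r_e$. Since $p>1$,
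$$
b(x)\le C\sum_{r\in2^{\mathbb Z}}\min\{B^pr^{1-p},\ (Br)^{1/2}\}\le CB(x).
$$
Finally, $\sum_x\nu(x)B(x)^p=\sum_er_e^p\,\nu(e^-)(a_e+a_e^q)\le\Phi(f)$, because $\nu(e^-)\ge c_e$. ∎

**Step 5: Solving for the flow.** Let $f_{uv}$ be the flow of Lemma 6(a) for the pair $(\mu'_u,\mu'_v)$, and put $f_u:=\sum_vA(u,v)f_{uv}$. By (6),
$$
\partial f_u=\mu'_u-\sum_vA(u,v)\mu'_v,\qquad|f_u(e)|\le2Kc_e,\qquad\mathbb E_u\sum_er_e^p|f_u(e)|\le C\mathcal E.
$$
For each edge $e$, apply $\mathcal G$ to the function $u\mapsto f_u(e)$, and call the result $u\mapsto F_u(e)$. By linearity, $\partial F_u=\mu'_u-\nu'$. By (3),
$$
\mathbb E_u|F_u(e)|\le CT\,\mathbb E_u|f_u(e)|,\qquad
\frac{\mathbb E_u|F_u(e)|^q}{c_e^{\,q-1}}\le C\,\frac{\mathbb E_u|f_u(e)|^q}{c_e^{\,q-1}}\le C(2K)^{q-1}\,\mathbb E_u|f_u(e)|.
$$
Only the first estimate involves $T$, and it does so linearly. Thus $\mathbb E_u\Phi(F_u)\le CT\mathcal E$.

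Lemma 6(a) and (6) also give a flow $f_*$ with $\partial f_*=\nu'-\nu$ and $\Phi(f_*)\le C\mathcal E$. Now $\partial(F_u+f_*)=\mu'_u-\nu$ and $\Phi(F_u+f_*)\le2^q(\Phi(F_u)+\Phi(f_*))$. Lemma 6(b) yields
$$
\mathbb E_uW_p(\mu'_u,\nu)^p\le CT\mathcal E.
$$
Together with (6), this proves Theorem 3. ∎

### A.3. Proof of Corollary 4.1

Take a family of regular graphs of fixed degree whose random walks satisfy $\|A-\Pi\|\le1/2$, and let $\rho$ be the graph metric. On $n$ vertices, the diameter is $O(\log n)$, and at least half of all pairs are at distance $\Omega(\log n)$.

Suppose that $s\rho(u,v)^\alpha\le W_p(\mu_u,\mu_v)\le Ds\rho(u,v)^\alpha$ for some $s>0$. Then $\mathcal E\le(Ds)^p$. Theorem 3 and the triangle inequality give $(\log n)^{\alpha p}\le CD^p\log n$, which is the lower bound.

For the upper bound, apply Lemma 1 to a rescaling of the metric that equals $1+\rho$ off the diagonal. The ratio $\rho^\alpha/(1+\rho)^{1/p}$ lies between $2^{-1/p}$ and $O((\log n)^{\alpha-1/p})$. ∎

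## B. Proofs for Finite Groups

### B.1. Proof of Theorem 4

For $0<\kappa<1$ and an integer $L$ with $1\le L\le\ell(S)$, set $\rho_1(e):=0$ and
$$
\rho_1(g):=\kappa+(1-\kappa)\min\{|g|_S,L\}\qquad(g\ne e).
$$
This function satisfies the hypotheses of Theorem 2. It equals 1 on $S\setminus\{e\}$, and its maximum is $\kappa+(1-\kappa)L$. Letting $\kappa\to0$ and $L\to\ell(S)$ gives $\Lambda_p(S)\ge\ell(S)^{1/p}$.

For an adaptive algorithm, rescale so that $a=1$. Answer 1 to every probe other than $e$, answer 0 to $e$, and let $S$ be the set of probes made. By Theorem 2, these answers are exactly correct for a measure realizing $\rho_0:=\mathbf 1_{G\setminus\{e\}}$, and also for a measure realizing $\rho_1$. The first measure satisfies $\mathrm H_0$. The second satisfies $\mathrm H_1$ for suitable $\kappa$ and $L$.

Finally, if $|S|\le m$ and $m\ge2$, then $|G|\le(2m+1)^{\ell(S)}\le m^{3\ell(S)}$. Since $\ell(S)\ge1$, we get $\tau(|G|,m)\le4\ell(S)$. ∎

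### B.2. Proof of Theorem 5

We use two known facts and include their short proofs. The first is the Markov type inequality [9–11].

**Lemma 7.** *For $1\le p<\infty$, every finite reversible chain, every family $(\mu_u)$ on $\mathbb R^d$, and every integer $t\ge1$,*
$$
\Big(\sum_{u,v}\pi_uA^t(u,v)\,W_p(\mu_u,\mu_v)^p\Big)^{1/p}\le C_p\,t^{\theta}\,\mathcal E^{1/p}.
$$

*Proof.* For $p=1$ this is the triangle inequality, so let $p>1$. We may assume finite supports. Choose optimal couplings $\gamma_{uv}$ such that $\gamma_{vu}$ is the transpose of $\gamma_{uv}$. Consider the chain $Z_i=(U_i,X_i)$ with stationary law $\pi_u\mu_u(x)$ and transition probabilities $A(u,v)\gamma_{uv}(x,y)/\mu_u(x)$. It is reversible. Given $U_0,\dots,U_t$, the pair $(X_0,X_t)$ couples $\mu_{U_0}$ and $\mu_{U_t}$. It therefore suffices to bound $\|X_t-X_0\|_p$.

Let $b(z):=\mathbb E[X_1-X_0\mid Z_0=z]$, and set
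$$
D_i:=X_{i+1}-X_i-b(Z_i),\qquad D'_i:=X_i-X_{i+1}-b(Z_{i+1}).
$$
These are forward and backward martingale differences, each of $L^p$ norm at most $2\mathcal E^{1/p}$. Moreover,
$$
2(X_t-X_0)=\sum_{i<t}D_i-\sum_{i<t}D'_i+b(Z_0)-b(Z_t).
$$
Burkholder's inequality in Hilbert space [18] states that $\|\sum_iD_i\|_p\le C_p\|(\sum_i|D_i|^2)^{1/2}\|_p$. The right side is at most $C_pt^\theta\max_i\|D_i\|_p$. The same holds for $D'_i$, and $\|b(Z_i)\|_p\le\mathcal E^{1/p}$. ∎

The second fact is a version of the Alon–Roichman theorem [4].

**Lemma 8.** *Partition $G$ into $n$ Borel cells $C_u$ of Haar measures $\pi_u>0$. Given $s_1,\dots,s_m\in G$, let*
$$
A(u,v):=\mathbb P(sh\in C_v\mid h\in C_u),
$$
*where $h$ is Haar distributed and $s$ is uniform in the list $s_1^{\pm1},\dots,s_m^{\pm1}$. This chain is reversible with respect to $\pi$. If $2ne^{-m\lambda^2/8}<1$, the $s_i$ can be chosen so that $\|A-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\lambda$.*

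*Proof.* Reversibility follows from the invariance of Haar measure. For independent Haar distributed $s_i$, the operator $A-\Pi$ is an average of $m$ independent, centered, self-adjoint contractions of an $n$-dimensional space. By the matrix Hoeffding inequality [19, Theorem 1.3], such an average has norm at least $\lambda$ with probability at most $2ne^{-m\lambda^2/8}$. ∎

We now prove Theorem 5. If $N$ is at most an absolute constant, take a generating set of size at most $\log_2N$. Its loss is at most $N$.

Otherwise, Lemma 8 applies with singleton cells and $\lambda=m^{-1/8}\le1/2$. Let $S$ be the resulting set, and put $\mu_h:=h^{-1}\mu$. Then $W_p(\mu_h,\mu_{gh})=\Delta_\mu(g)$, so $\mathcal E\le\Delta_\mu(S)^p$. For $p>1$, (1) and Theorem 3 give
$$
\Delta_\mu(G)\le2\,\mathbb E_{h,h'}W_p(\mu_h,\mu_{h'})\le4\,\mathbb E_hW_p(\mu_h,\nu)\le C_{p,d}\,\tau(N,m)^{1/p}\Delta_\mu(S).
$$

For the dimension-free bound, take $t:=\lceil\log(2N)/\log(1/\lambda)\rceil\le C\tau(N,m)$. Every entry of $A^t$ is at least $1/N-\lambda^t\ge1/(2N)$. By (1) and Lemma 7, $\Delta_\mu(G)\le C_pt^\theta\Delta_\mu(S)$. ∎

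### B.3. Proof of Proposition 1

If $S$ does not generate $G$, take $x_0$ as in Lemma 2. The uniform measure on $\langle S\rangle x_0$ shows that $\Lambda_p(S)=\infty$.

Otherwise, write $S=\{s_1,\dots,s_m\}$ and $N=|G|$. The map $\phi(z):=\prod_js_j^{z_j}$ is a surjective homomorphism from $(\mathbb Z/N\mathbb Z)^m$ to $G$. Embed $\mathbb Z/N\mathbb Z$ in the plane as a regular polygon of side 1. Two vertices at cyclic distance $j$ are at Euclidean distance
$$
\frac{\sin(\pi j/N)}{\sin(\pi/N)}\ge\sqrt j .
$$
This is immediate for $j\le1$. For $j=2$, we have $N\ge4$ and the ratio is $2\cos(\pi/N)\ge\sqrt2$. For $j\ge3$, the ratio is at least $2j/\pi\ge\sqrt j$.

Taking products embeds $(\mathbb Z/N\mathbb Z)^m$ in $\mathbb R^{2m}\subseteq\mathbb R^d$. Let $\nu_h$ be uniform on the image of $\phi^{-1}(h)$. Adding the $j$-th unit vector shows that $W_p(\nu_h,\nu_{s_jh})\le1$. On the other hand, the supports of $\nu_h$ and $\nu_{gh}$ are at distance at least $|g|_S^{1/2}$. Rescale all the measures into the unit ball and apply Lemma 2. ∎

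### B.4. Proofs of Proposition 2 and Remark 6.1

The lower bound on $\Lambda_p(S)$ is Theorem 4. For the upper bound, we may assume that $S$ generates $F_d$. Write $g=s_1\cdots s_\ell$ with $s_j\in S$ and $1\le\ell\le\ell(S)$. Assign each index independently and uniformly to one of three classes. This gives $g=g_1g_2g_3$, where each $g_i$ includes each factor independently with probability $1/3$.

Consider a random walk whose steps are uniform in the list $s_1,\dots,s_\ell$, run for a Poisson number $t$ of steps with mean $\ell(\ln3)/2\le\ell$. Each index is used an odd number of times independently with probability $(1-e^{-\ln3})/2=1/3$. The endpoint therefore has the law of $g_i$. Apply Lemma 7 to the family $h^{-1}\mu$, conditionally on $t$. By Jensen's inequality,
$$
\Delta_\mu(g)\le3\,\mathbb E\Delta_\mu(g_1)\le C_p\,\mathbb E[t^\theta]\,\Delta_\mu(S)\le C_p\,\ell^\theta\Delta_\mu(S).
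$$

It remains to minimize $\ell=\ell(S)$ over $|S|\le m$. For a generating set, counting subsets gives $(em/\ell)^\ell\ge2^d$. With $x:=\ell/d$, this reads $x\ln(em/d)+x\ln(1/x)\ge\ln2$. Since $x\ln(1/x)\le1/e$, we obtain $\ell\ge0.3\,d/\ln(em/d)$.

Conversely, put $b:=\max\{1,\lfloor\log_2(m/d)\rfloor\}$, and split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. Let $S$ consist of all nontrivial sign-flips supported in one block. Then $|S|\le m$ and $\ell(S)=\lceil d/b\rceil=O(d/\log(2m/d))$. This proves Proposition 2.

For Remark 6.1, let $S'\subseteq F_k$ be the restriction of $S$ to the first $k$ coordinates. Then $\ell(S')\ge k/\log_2(m+1)$. Apply Lemma 1 to the metric on $F_k$ given by
$$
\rho(g):=\frac{1+\min\{|g|_{S'},k\}}{2k}\qquad(g\ne e),
$$
with $\kappa=1/(2k)$. Then apply Lemma 2 in $\mathbb R^k$ with $x_0=(1,\dots,1)/(2\sqrt k)$. The quantities $NM$, $1/\beta$, and $1/\zeta$ are all at most $2^{C_pk}$. The resulting measure, viewed in $\mathbb R^d$, has the stated properties. ∎

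## C. Proof of Theorem 6

In this appendix, constants depend only on $p$ and on $G\subseteq O(d)$.

### C.1. Upper Bound

Put $\eta:=\epsilon^2$. Choose a maximal $\eta$-separated set $\{h_u\}\subseteq G$ in operator norm, and partition $G$ into its Voronoi cells. Each cell lies within distance $\eta$ of its center and contains an open ball of $G$ of radius $\eta/2$. By a volume bound in the space of matrices, each cell has Haar measure at least $(\eta/5)^{d^2}$. For small $\epsilon$ and $m\ge\log^2(1/\epsilon)$, Lemma 8 therefore gives a set $S$ with $\lambda=m^{-1/8}\le1/2$.

Let $\mu$ be supported in the unit ball, with $\Delta_\mu(G)\ge\epsilon$, and put $\mu_u:=h_u^{-1}\mu$. If $h$ lies in cell $u$, then $W_p(h^{-1}\mu,\mu_u)\le\eta$. Hence $\mathcal E^{1/p}\le\Delta_\mu(S)+2\eta$. By (1) and Theorem 3,
$$
\Delta_\mu(G)\le4\eta+4\sum_u\pi_uW_p(\mu_u,\nu)\le4\eta+C\,\tau(1/\epsilon,m)^{1/p}\big(\Delta_\mu(S)+2\eta\big).
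$$
For small $\epsilon$, the terms containing $\eta$ total at most $\epsilon/2\le\Delta_\mu(G)/2$. Absorbing them into the left side proves the bound. ∎

### C.2. Lower Bound

**Coordinates near an orbit.** We use the principal orbit and tubular neighborhood theorems [20]. There is an orbit $O=Gx_0$ of maximal dimension such that the stabilizer of $x_0$ fixes the normal space at $x_0$ pointwise. Since $G$ is infinite, $\dim O\ge1$, and we may take $|x_0|=1/2$. Let $\sigma$ be the invariant probability measure on $O$.

Identify $\mathbb R^3$ with a subspace of the normal space at $x_0$. The map
$$
\Psi(hx_0,y):=h(x_0+y)
$$
is well defined on $O\times\mathbb R^3$. It is isometric in $y$ and satisfies $g\Psi(x,y)=\Psi(gx,y)$. For some $c_0>0$ and $0<r_0\le1/2$,
$$
|\Psi(x,y)-\Psi(x',y')|\ge c_0\big(|x-x'|+|y-y'|\big)\qquad\text{whenever }|y|,|y'|\le r_0.\tag{7}
$$

**A metric adapted to the probes.** Fix $S$ with $|S|\le m$. Let $\eta>\xi>0$ be small parameters, to be chosen below. By averaging over translations, there is a cubic grid of side $\eta$ such that the points within distance $\xi$ of its hyperplanes have $\sigma$-measure at most $2d\xi/\eta$. Let $V$ be the set of grid cells meeting $O$, and let $[x]$ denote the cell of $x$. Then $|V|\le(C/\eta)^d$, and every cell has $\sigma$-measure at most $C\eta$.

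Join $[x]$ to $[sx]$ for all $x\in O$ and $s\in S\cup S^{-1}$. This graph has degrees at most $Cm$. So, for a suitable constant $C_0\ge2$, a graph ball of radius $L$ has $\sigma$-measure at most $C_0\eta(C_0m)^L$. Let $L$ be the largest integer for which this quantity is at most $1/2$, and assume for now that $L\ge1$. Define
$$
\rho(u,v):=\frac{1+\min\{\operatorname{dist}(u,v),L\}}{2L}\qquad(u\ne v),
$$
where $\operatorname{dist}$ is the graph distance. Adjacent cells have $\rho\le1/L$. For independent $X,X'\sim\sigma$, the graph distance exceeds $L$ with probability at least $1/2$, so
$$
\mathbb E\,\rho([X],[X'])\ge1/4.\tag{8}
$$

Lemma 1, with $\kappa=1/(2L)$, gives measures $(\nu_u)_{u\in V}$ in the unit ball of $\mathbb R^3$ such that $W_p(\nu_u,\nu_v)^p=\beta\rho(u,v)$ and $\beta\ge\eta^{C_1}$. The constant $C_1$ does not depend on $S$, $m$, or $\xi$. We may therefore fix
$$
\xi:=\eta^{C_1+2},\qquad\zeta:=\eta^{2C_1+3}.
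$$

**The measure.** Let $\mu$ be the law of $\Psi(X,\zeta Y)$, where $X\sim\sigma$ and, given $X$, $Y\sim\nu_{[X]}$. For small $\eta$, we have $\zeta\le r_0$, so $\mu$ is supported in the unit ball. The measure $g\mu$ is the law of $\Psi(X',\zeta Y')$, where $X'\sim\sigma$ and, given $X'$, $Y'\sim\nu_{[g^{-1}X']}$. Couplings with $X'=X$ show that
$$
\Delta_\mu(S)^p\le\zeta^p\beta/L,\qquad\Delta_\mu(G)\le2\zeta.\tag{9}
$$

If $g$ is Haar distributed, then $X$ and $g^{-1}X$ are independent. By (8), we can fix a $g$ with $\mathbb E\rho([X],[g^{-1}X])\ge1/4$. Take an optimal coupling of $\mu$ and $g\mu$, written in the coordinates $(X,Y)$ and $(X',Y')$. By (7) and (9), $\mathbb E|X-X'|\le2\zeta/c_0$.

Give each $x\in O$ the label $\chi(x):=([x],[g^{-1}x])$. The labels of $X$ and $X'$ can differ only if $|X-X'|>\xi$, or if $X$ or $g^{-1}X$ lies within $\xi$ of a grid hyperplane. Hence
$$
\delta:=\mathbb P\big(\chi(X)\ne\chi(X')\big)\le\frac{2\zeta}{c_0\xi}+\frac{4d\xi}{\eta}\le C\eta\beta .
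$$

Let $\omega_{uv}:=\sigma\{\chi=(u,v)\}$. Restricted to the event $\chi(X)=\chi(X')=(u,v)$, the law of $(Y,Y')$ has marginals dominated by $\omega_{uv}\nu_u$ and $\omega_{uv}\nu_v$. Complete it to a coupling of these two measures. Over all $(u,v)$, the added mass totals $\delta$, and it costs at most $2^p\delta$. For small $\eta$, this gives
$$
\mathbb E|Y-Y'|^p\ge\beta\sum_{u,v}\omega_{uv}\,\rho(u,v)-2^p\delta\ge\beta/8.
$$
By (7) and (9),
$$
\Delta_\mu(G)^p\ge(c_0\zeta)^p\beta/8\ge(c_0^pL/8)\,\Delta_\mu(S)^p .
$$

In particular, $\Delta_\mu(G)\ge\eta^{C_2}$ for a constant $C_2$. Choosing $\eta:=\epsilon^{1/C_2}$ makes $\mu$ admissible at resolution $\epsilon$, so the loss is at least $c\,L^{1/p}$.

If instead $L=0$, we use that the loss is at least 1, as the admissible measure $\delta_{x_0}$ shows for small $\epsilon$. In both cases, the definition of $L$ gives $L+1\ge c\log(1/\epsilon)/\log m$. The loss is therefore at least $c\,\tau(1/\epsilon,m)^{1/p}$. ∎
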